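# Distribution-free guarantees for the sigmoid approximation of probabilistic constraints by capping and random weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic constrained optimization problem (PCOP) is often solved by replacing the indicator function with a sigmoid function and the expectation with a sample average. When the random constraints are convex in the decision, the nonsmooth scenario approach has a feasibility guarantee that holds for every distribution. This paper studies whether the sigmoid approach has one.

In its usual form it does not. For every sample size there is a problem in two variables whose unique sampled solution satisfies all sampled constraints, yet violates a new one with probability arbitrarily close to one.

Two small modifications restore the guarantee. The sigmoid is capped at $1-e^{-L}$, and the $N$ samples receive independent uniform weights in $[1-\sigma,1+\sigma]$. For a strictly convex objective on a compact convex subset of $\mathbb R^d$, with high probability every KKT point and every local minimizer then has violation probability at most its sample violation frequency plus $O(\sqrt{d\log(NL/\sigma)/N})$. The bound involves no density, Lipschitz constant or smoothing parameter. In dimension three or more, neither modification can be omitted.

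**Keywords:** Probabilistic constrained optimization problem; Sigmoid function; Scenario approach; Distribution-free guarantee; Random weights

## 1 Introduction

Decisions in power systems, control and finance must often be safe with a prescribed probability, although the uncertainty is known only through data. A grid operator, for example, schedules reserves from past demand records and needs the schedule to cover tomorrow's demand. The relevant question is whether a decision that is safe on the records is also safe on a new observation.

Consider the probabilistic constrained optimization problem

$$\min_{x\in X}h(x)\quad\text{s.t.}\quad p(x):=\Pr\{c(x,\xi)>0\}\le\alpha,\tag{PCOP}$$

where $X\subset\mathbb R^d$ is compact and convex, and $h$ and $c(\cdot,\xi)$ are convex. Joint constraints are included by taking $c=\max_jc_j$. The model goes back to Charnes et al. [1] and Miller and Wagner [2]. Its feasible set is generally nonconvex, and convex inner approximations [3, 4] can be conservative.

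The scenario approach [5, 6] imposes the constraint at $N$ independent samples. Campi and Garatti [7] allow some samples to be discarded. Up to logarithms, their bound shows that $d/(\alpha\theta^2)$ samples give $p(x)\le(1+\theta)\alpha$ when a fraction $\alpha$ is discarded. It is *distribution-free*: it holds for every law of $\xi$ and every convex $c$. There are extensions to nonconvex programs [8] and to penalized violations [9]. Like sample compression [10], these results use the fact that part of the sample already determines the solution.

Another line of work makes the constraint accessible to nonlinear programming. Hong et al. [11] replace the indicator by a ramp, and Shan et al. [12] by a class of smooth functions. Ren et al. [13] use

$$\psi(z,\mu)=\frac1{1+e^{-z/\mu}},\qquad \tilde p(x,\mu)=E[\psi(c(x,\xi),\mu)],$$

and compute Karush–Kuhn–Tucker (KKT) points by sequential convex approximation and Monte Carlo sampling. They give no sample size guarantee. Compression does not supply one, because every sample influences the solution. The guarantees of Luedtke and Ahmed [14] for general constraint functions, and those of Peña-Ordieres et al. [15] for smoothed problems, use a finite decision set or a Lipschitz constant.

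We show that the sampled sigmoid approximation has no distribution-free guarantee, and that it acquires one when the sigmoid is capped and the sample weights are slightly randomized. For strictly convex $h$, the guarantee covers all KKT points at once and is independent of $\mu$. The sample size has the same order as in [7], up to logarithms. The main step shows that the distribution of the KKT points is dominated by a sum of measures, each depending on at most $4d$ samples. The same method gives a guarantee for randomly weighted convex sample average programs.

Several ingredients come from earlier work. Random weights are used in the weighted likelihood bootstrap [16]. The change of variables from a random linear term to a minimizer is used in objective perturbation [17], there under bounds on derivatives. We also use Minty's parametrization of monotone relations [18]. Our first counterexample adapts Feldman's construction for bounded convex losses in the plane [19], together with the idea of encoding the sample in the solution, which appears for example in [20].

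Section 2 introduces the modified approximation and proves the guarantee. Section 3 shows that both modifications are necessary, and Sect. 4 concludes.

## 2 Materials and methods

### 2.1 Sampled sigmoid approximation to PCOP

#### 2.1.1 Capped sigmoid function

For $\mu>0$ and $L\in[1,\infty]$, let

$$g(x,\xi)=\log\bigl(1+e^{c(x,\xi)/\mu}\bigr),\qquad \ell(x,\xi)=\min\{\psi(c(x,\xi),\mu),\,1-e^{-L}\}.$$

The function $g(\cdot,\xi)$ is nonnegative and convex, and $\ell=1-e^{-\min\{g,L\}}$. The choice $L=\infty$ gives the ordinary sigmoid.

#### 2.1.2 Randomly weighted approximation

Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$. Let $u_1,\dots,u_N$ be uniform on $[1-\sigma,1+\sigma]$, independent of each other and of the sample. Consider

$$\min_{x\in X}h(x)\quad\text{s.t.}\quad\sum_{i=1}^Nu_i\,\ell(x,\xi_i)\le\alpha N.\tag{$P_N$}$$

For $\sigma=0$ and $L=\infty$, this is the sample average version of the problem in [13].

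Write $g_i=g(\cdot,\xi_i)$ and $K(x)=\{i:g_i(x)<L\}$. A feasible $x$ is a *KKT point* if there is $\lambda\ge0$, with $\lambda=0$ unless the constraint is active, such that

$$0\in\partial h(x)+\lambda\sum_{i\in K(x)}v_i\,\partial g_i(x)+N_X(x),\qquad v_i=u_ie^{-g_i(x)}.\tag{1}$$

Here $N_X$ is the normal cone. This is the usual condition, with the derivative of the capped sigmoid taken to be zero at the cap. It says that $x$ minimizes the convex function $h+\lambda\sum_{i\in K(x)}v_ig_i$ on $X$. Let $\mathcal K$ denote the set of KKT points.

We make the following assumptions.

**Assumption 1** The set $X\subset\mathbb R^d$ is nonempty, compact and convex, and $h:\mathbb R^d\to\mathbb R$ is strictly convex.

**Assumption 2** The vector $\xi$ takes values in a closed subset $\Xi$ of a Euclidean space. The function $c:\mathbb R^d\times\Xi\to\mathbb R$ is Borel and convex in $x$.

**Assumption 3** The parameters are fixed before sampling, with $0<\alpha<1$, $\mu>0$, $0<\sigma\le1/4$, $1\le L<\infty$ and $N\ge\max\{8d,1/\alpha\}$.

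Strict convexity only breaks ties. One may add $\varepsilon\|x\|^2$ to a linear objective, and no bound below depends on $\varepsilon>0$. Assumptions 1–3 are in force throughout Sect. 2.

Unique minimizers below are Borel functions of the data. Events asserting the existence of a KKT point in a Borel set are analytic, hence measurable after completion. We use the area formula [21]: if $\Phi:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and $D$ is measurable, then

$$\int_D|\det\Phi'|=\int_{\mathbb R^n}\#\bigl(D\cap\Phi^{-1}(z)\bigr)\,dz.$$

In particular, $\operatorname{vol}\Phi(D)\le\int_D|\det\Phi'|$, and almost every fiber of $\Phi$ is countable.

### 2.2 Randomly weighted convex programs

Put

$$\rho=\frac1{16d},\qquad C_0=\Bigl(\frac{12N}{\sigma\rho^2}\Bigr)^d.$$

In this subsection, $1\le n\le N$ and $u$ is uniform on $I^n$, where $I\subset[1/2,2]$ is any interval of length at least $\sigma$. Vectors indexed by $T\subset\{1,\dots,n\}$ are extended by zero. For $T=\emptyset$, integration means evaluation at zero.

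**Lemma 2.1** *Let $A$ be a $d\times n$ matrix. Let $R(b,v)$ be a polynomial in $v\in\mathbb R^n$ of degree at most $d$, whose coefficients are nonnegative Borel functions of $b\in\mathbb R^d$. Then*

$$E[R(Au,u)]\le C_0\sum_{\#T\le3d}\int_{[\rho,3N]^T}R(Av,v)\,dv.$$

*Proof* Let $a_i$ be the columns of $A$. Among the bases of their span consisting of columns, choose one, $(a_i)_{i\in T_1}$, of maximal volume. By Cramer's rule, every column has coordinates of modulus at most one in this basis.

Let $m$ be the image of Lebesgue measure on $\mathbb R^{T_1}$ under $A$. Conditioning on the other coordinates of $u$ shows that the law of $Au$ is at most $\sigma^{-d}m$. Let $\pi(b)$ be the largest coefficient of $R(b,\cdot)$. Since $R(b,u)\le\pi(b)(1+\sum_iu_i)^d$,

$$E[R(Au,u)]\le(3N/\sigma)^d\int_{A([1/2,2]^n)}\pi\,dm.\tag{2}$$

Fix $b\in A([1/2,2]^n)$. Let $T_2$ be the set of variables in a monomial with coefficient $\pi(b)$, so $\#T_2\le d$. The vector $b-\frac12\sum_{i\in T_1\cup T_2}a_i$ is a nonnegative combination of the columns. Minimizing the sum of its coefficients is a linear program, and an optimal basic solution has support $T_3$ with $\#T_3\le d$. With $T=T_1\cup T_2\cup T_3$, we obtain $v^0\ge0$ supported on $T$ such that

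$$Av^0=b,\qquad\sum_iv_i^0\le2n,\qquad v_i^0\ge\tfrac12\quad(i\in T_1\cup T_2).$$

Add arbitrary numbers from $[\rho,2\rho]$ to the coordinates in $T\setminus T_1$, and adjust those in $T_1$ to preserve $Av=b$. Each adjustment has modulus at most $2d\cdot2\rho=1/4$. The resulting vector lies in $[\rho,3N]^T$ and has $v_i\ge1/4$ on $T_2$. Hence $R(b,v)\ge4^{-d}\pi(b)$.

For $T\supset T_1$, Lebesgue measure on $\mathbb R^T$ equals $dm(b)\,dv_{T\setminus T_1}$ in the coordinates $(Av,v_{T\setminus T_1})$. Therefore the sum in the statement is at least

$$\rho^{2d}4^{-d}\int_{A([1/2,2]^n)}\pi\,dm.$$

Comparison with (2) completes the proof. □

Let $g_1,\dots,g_n$ be any finite convex functions on $\mathbb R^d$, and let $Y\subset X$ be nonempty, compact and convex. For $v\ge0$ and $\lambda>0$, define

$$x^Y(v)=\operatorname*{argmin}_{x\in Y}\Bigl\{h(x)+\sum_iv_ig_i(x)\Bigr\},\qquad G_v^Y(\lambda)=\sum_iv_ig_i\bigl(x^Y(\lambda v)\bigr).$$

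By uniqueness and compactness, $x^Y$ is continuous. Adding the optimality inequalities for two values of $\lambda$ shows that $G_v^Y$ is nonincreasing. Define

$$\nu_v^Y(B)=\operatorname{vol}\{G_v^Y(\lambda):\lambda>0,\ x^Y(\lambda v)\in B\}.$$

Equivalently, $\nu_v^Y$ is the image of the Stieltjes measure $-dG_v^Y$ under $\lambda\mapsto x^Y(\lambda v)$. We set $\nu_v^\emptyset=0$.

**Proposition 2.2** *For both $m_v=\delta_{x^Y(v)}$ and $m_v=\nu_v^Y$, and every Borel set $B$,*

$$E[m_u(B)]\le C_0\sum_{\#T\le3d}\int_{[\rho,3N]^T}m_v(B)\,dv.$$

*Proof* First replace $Y$ by $\mathbb R^d$. Suppose that all functions are smooth and that $h$ is strongly convex. Subtract $\langle\zeta,x\rangle$ from the objective, where $\zeta$ is independent of $u$ and has a density $\kappa$. Write

$$A(x)=(\nabla g_1(x),\dots,\nabla g_n(x)),\qquad b=A(x)v,\qquad H=\nabla^2h(x)+\lambda\sum_iv_i\nabla^2g_i(x).$$

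The minimizer $x(\lambda v)$ solves $\nabla h(x)+\lambda b=\zeta$. For fixed $(\lambda,v)$, this equation defines a diffeomorphism $x\mapsto\zeta$ with derivative $H$. Differentiation in $\lambda$ gives $-G_v'(\lambda)=b^\top H^{-1}b$. Thus, for nonnegative test functions $\varphi$,

$$E_\zeta[\varphi(x(v))]=\int\varphi(x)\,\kappa(\nabla h(x)+b)\det H\,dx\qquad(\lambda=1),$$

$$E_\zeta\int\varphi(\lambda,x(\lambda v))\,(-dG_v)=\iint\varphi(\lambda,x)\,\kappa(\nabla h(x)+\lambda b)\,b^\top\operatorname{adj}(H)\,b\;dx\,d\lambda.$$

Decompose each Hessian into positive semidefinite matrices of rank one. By the Cauchy–Binet formula, for fixed $(\lambda,x,b)$ both

$$\det H\qquad\text{and}\qquad b^\top\operatorname{adj}(H)\,b=\det(H+bb^\top)-\det H$$

are polynomials in $v$ of degree at most $d$ with nonnegative coefficients. Apply Lemma 2.1 at each $(\lambda,x)$ and integrate. This proves both inequalities for test functions, averaged over $\zeta$.

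In general, convolve the $g_i$ and $h+k\operatorname{dist}(\cdot,Y)^2$ with a smooth symmetric probability kernel of radius $1/k$. Add $\|x\|^2/k$ to the latter function, and take $\zeta$ uniform on the ball of radius $1/k$. The smoothed penalty is at least $k\operatorname{dist}(\cdot,Y)^2$ everywhere and at most $1/k$ on $Y$. The smoothed $h$ and $g_i$ converge locally uniformly and have affine minorants independent of $k$.

Consequently, if $v_k\to v$ and $\|\zeta_k\|\le1/k$, the corresponding minimizers are bounded, and every cluster point minimizes $h+\sum_iv_ig_i$ on $Y$. The minimizers therefore converge to $x^Y(v)$, locally uniformly in $v$ and uniformly in $\zeta$. The monotone functions $G_v$ converge locally uniformly as well. Hence the integrals above converge boundedly for continuous $\varphi$ with compact support in $\mathbb R^d$, respectively $(0,\infty)\times\mathbb R^d$.

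Both inequalities pass to the limit as inequalities between measures. Projecting the second onto $x$ finishes the proof. □

We need a rescaled form. Let $t\in[e^{-L},1]^n$ and $tu=(t_iu_i)_i$. Apply Proposition 2.2 to the functions $t_ig_i$. The measure $dv/\prod_iv_i$ is invariant under coordinate scalings, so

$$E[\nu_{tu}^Y(B)]\le C_0(3N)^{3d}\sum_{\#T\le3d}\int_{[\rho e^{-L},3N]^T}\nu_v^Y(B)\,\frac{dv}{\prod_{i\in T}v_i}.\tag{3}$$

The right-hand side does not depend on $t$. This will allow the weights in (1) to depend on $x$.

### 2.3 KKT points of the sampled problem

Fix the sample and a nonempty set $K\subset\{1,\dots,N\}$, and put $n=\#K$. Consider all triples $(s,v,x)$ with $s\ge0$ and $v\in(0,\infty)^K$ such that $x$ minimizes $sh+\sum_{i\in K}v_ig_i$ on $X$. For each triple, set

$$y=\bigl(h(x),(g_i(x))_{i\in K}\bigr),\qquad q=(s,v)-y.$$

The resulting points $q$ form a countable union of compact sets, denoted by $D\subset\mathbb R^{n+1}$.

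For any two triples, optimality gives

$$\langle(s,v),\bar y-y\rangle\ge0.\tag{4}$$

Adding the symmetric inequality yields

$$\|q-\bar q\|^2\ge\|(s,v)-(\bar s,\bar v)\|^2+\|y-\bar y\|^2.$$

Thus $s,v,y$ are Lipschitz functions of $q\in D$. Extend them to Lipschitz functions on $\mathbb R^{n+1}$. On $D_+=D\cap\{s>0\}$, the point $x(q)=x^X(v/s)$ is also a continuous function of $q$.

For $J\subsetneq K$, define

$$\Phi=\Bigl(\sum_{i\in K}v_i(e^{y_i}-1),\ (v_ie^{y_i})_{i\in K}\Bigr),\qquad\Phi_J=\Bigl(\sum_{i\in K\setminus J}v_iy_i,\ y_J,\ v_{K\setminus J}\Bigr).$$

The map $\Phi$ recovers the parameters of the problem. Replace $\alpha N$ in $(P_N)$ by a variable budget $a$. Suppose that the constraint is active at $x$, that $K(x)=K$, and that $(s,v,x)$ is a triple with $v$ as in (1). Then

$$\Phi(q)=\Bigl(a-(1-e^{-L})\sum_{i\notin K}u_i,\ u_K\Bigr).\tag{5}$$

For $r\in\mathbb R^J$, write $Y(r)=\{x\in X:g_j(x)\le r_j,\ j\in J\}$.

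**Proposition 2.3** *The following statements hold.*

- (i) *$\det\Phi'=0$ almost everywhere on $D\cap\{s=0\}$.*
- (ii) *Almost everywhere on $D$,*
$$|\det\Phi'|\le\sum_{J\subsetneq K}\ \prod_{j\in J}v_je^{y_j}\prod_{i\in K\setminus J}e^{y_i}\ |\det\Phi_J'|.$$
- (iii) *On $D_+$ we have $x(q)=x^{Y(y_J)}(v_{K\setminus J}/s)$.*
- (iv) *For Borel $D'\subset D_+$, we have $\int_{D'}|\det\Phi_J'|=\operatorname{vol}\Phi_J(D')$. This is zero if $\#J\ge d$.*

*Proof* Put $u_i=v_ie^{y_i}$. The first component of $\Phi$ is $\sum_iu_i(1-e^{-y_i})$. Its differential is $\sum_iv_i\,dy_i$ plus a combination of the $du_i$. Hence $\det\Phi'$ is the coefficient of

$$\Bigl(\prod_{i\in K}e^{y_i}\Bigr)\Bigl(\sum_{i\in K}v_i\,dy_i\Bigr)\wedge\bigwedge_{i\in K}(dv_i+v_i\,dy_i).\tag{6}$$

(i) At a density point of $D$ where $y$ is differentiable, (4) implies $s\,dy_0+\sum_iv_i\,dy_i=0$, where $y_0$ is the first component of $y$. If $s=0$, then (6) vanishes.

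(ii) Expand (6), choosing $v_j\,dy_j$ for $j\in J$ and $dv_i$ otherwise. The term $J=K$ vanishes. In each remaining term, $\sum_{i\in K}v_i\,dy_i$ can be replaced by $d(\sum_{i\in K\setminus J}v_iy_i)$, because the difference is a combination of the other factors. This gives the bound.

(iii) Let $x=x(q)$. Every $\bar x\in Y(y_J)$ satisfies $g_j(\bar x)\le g_j(x)$ for $j\in J$. Optimality of $x$ therefore gives

$$sh(\bar x)+\sum_{i\in K\setminus J}v_ig_i(\bar x)\ge sh(x)+\sum_{i\in K\setminus J}v_ig_i(x).$$

(iv) Suppose that $q\in D_+$ and $\Phi_J(q)=(r_0,r,v_{K\setminus J})$. By the last inequality, $x(q)$ is the unique minimizer of $h$ on

$$Y(r)\cap\Bigl\{\sum_{i\in K\setminus J}v_ig_i\le r_0\Bigr\}.$$

So $x$ and $y$ are constant on each fiber of $\Phi_J$ in $D_+$. The positive pairs $(s,v_J)$ for which this $x$ is a minimizer form a convex set, so the fiber is convex. Almost every fiber is countable and therefore has at most one point. The area formula gives the equality.

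Finally, $\Phi_J(D_+)$ lies in a locally Lipschitz image of the variables $(x,v_{K\setminus J})$. Their number is $d+n-\#J$, which is less than $n+1$ when $\#J\ge d$. □

**Theorem 2.4** *Suppose that Assumptions 1–3 hold. For every sample and almost every $u$, all local minimizers of $(P_N)$ belong to $\mathcal K$.*

*Proof* Let $x$ be a local minimizer. If the constraint is inactive, (1) holds with $\lambda=0$. Otherwise, let $K=K(x)$ and take $v$ as in (1). Concavity of $t\mapsto1-e^{-\min\{t,L\}}$ shows that the convex set

$$\Bigl\{\bar x\in X:\sum_{i\in K}v_ig_i(\bar x)\le\sum_{i\in K}v_ig_i(x)\Bigr\}$$

is feasible for $(P_N)$. Hence $x$ minimizes $h$ on this set. If Slater's condition holds, we obtain (1). If it fails, $x$ minimizes $\sum_{i\in K}v_ig_i$ on $X$.

The pairs $(a,u)$ admitting an active point of the latter kind form a null set. For $K\ne\emptyset$, this follows from (5), Proposition 2.3(i) and Fubini's theorem. For $K=\emptyset$, the pairs lie in a hyperplane. This null set is invariant under positive scaling, so its section at $a=\alpha N$ is also null. □

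For disjoint $J,T\subset\{1,\dots,N\}$ with $\#J\le d-1$ and $\#T\le3d$, define

$$Q_{J,T}(B)=\int_{[0,L]^J}\int_{[\rho e^{-L},3N]^T}\nu_v^{Y(r)}\bigl(B\cap\{g_i\le L,\ i\in T\}\bigr)\,\frac{dv}{\prod_{i\in T}v_i}\,dr.$$

This measure depends only on the samples indexed by $J\cup T$. The values of $G_v$ that it counts lie in $[0,9dNL]$, so

$$Q_{J,T}(X)\le L^{d-1}\bigl(L+\log(48dN)\bigr)^{3d}\,9dNL.\tag{7}$$

The next theorem takes the place of sample compression.

**Theorem 2.5** *Suppose that Assumptions 1–3 hold, and let $x^0$ minimize $h$ on $X$. For every sample and every Borel set $B\subset X$,*

$$\Pr\nolimits_u\{\mathcal K\cap B\ne\emptyset\}\le\delta_{x^0}(B)+\frac{eC_1}{\alpha\sigma}\sum_{J,T}Q_{J,T}(B),\qquad C_1=(2/\sigma)^dC_0(3N)^{3d}.$$

*The measure on the right has total mass at most $(NL/\sigma)^{20d}$.*

*Proof* A KKT point with $\lambda=0$ equals $x^0$, so consider $\lambda>0$. Let

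$$I=[1-\sigma,(1+\sigma)(1+\sigma/N)]\subset(1/2,2),$$

and let $l$ be its length. Let $W(B)$ be the set of $(a,u)\in\mathbb R\times I^N$ for which the problem with budget $a$ has a KKT point in $B$ with $\lambda>0$.

*Part I: a local estimate.* Fix a small $\eta>0$. Partition $B$ into finitely many nonempty Borel sets $B'$ on which $K(x)$ is constant and each $g_i$ varies by at most $\eta$. Consider one piece, with $K(x)=K$. If $K=\emptyset$, then $W(B')$ is null.

Otherwise, choose $x'\in B'$ and put $t_i=e^{-g_i(x')}\in[e^{-L},1]$ for $i\in K$. Let $I_\eta=[e^{-\eta}\min I,e^\eta\max I]\subset[1/2,2]$, with length $l_\eta$. Set

$$D'=\{q\in D_+:x(q)\in B',\ v_ie^{y_i}\in I\text{ for }i\in K\}.$$

On $D'$ we have $v_i\in t_iI_\eta$, $e^{y_i}\le e^\eta/t_i$ and $y_i\in[0,L]$ for $i\in K$. Proposition 2.3(iii) and the definition of $\nu$ give

$$\operatorname{vol}\Phi_J(D')\le\Bigl(\prod_{i\in K\setminus J}t_i\Bigr)\,l_\eta^{\,n-\#J}\int_{[0,L]^J}E\bigl[\nu^{Y(r)}_{t\tilde u}(B')\bigr]\,dr,$$

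where $\tilde u$ is uniform on $I_\eta^{K\setminus J}$.

Combine this with Proposition 2.3(ii), (iv) and inequality (3). Only sets with $\#J\le d-1$ contribute. Moreover, $v_je^{y_j}\le2$, $l_\eta^{-\#J}\le\sigma^{-d}$, and $g_i<L$ on $B'$ for $i\in K$. We obtain

$$\operatorname{vol}\Phi(D')\le e^{n\eta}\,l_\eta^{\,n}\,C_1\sum_{J,T}Q_{J,T}(B').$$

By (5), each section of $W(B')$ with the weights outside $K$ fixed lies in a translate of $\Phi(D')$. Integrate over those weights, sum over the disjoint pieces $B'$, and let $\eta\searrow0$. This gives

$$\operatorname{vol}W(B)\le l^NC_1\sum_{J,T}Q_{J,T}(B).\tag{8}$$

*Part II: fixing the budget.* Let $U\subset[1-\sigma,1+\sigma]^N$ be the set of weights for which $(P_N)$ has a KKT point in $B$ with $\lambda>0$. Multiplying the budget and all weights by the same positive number preserves KKT points. Hence

$$(\tau,u)\mapsto(\tau\alpha N,\tau u)$$

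maps $[1,1+\sigma/N]\times U$ injectively into $W(B)$. Its Jacobian is at least $\alpha N$, so $\alpha\sigma\operatorname{vol}U\le\operatorname{vol}W(B)$. Since $l^N\le e(2\sigma)^N$, the asserted inequality follows from (8).

*Part III: total mass.* Put $Z=NL/\sigma$, so $Z\ge4NL\ge32$. Assumption 3 gives $C_0\le(48N^3/\sigma)^d\le Z^{4d}$, $C_1\le Z^{8d}$ and $e/(\alpha\sigma)\le Z^2$. There are at most $(N+1)^{4d}\le Z^{4d}$ pairs $(J,T)$. Since $\log(48dN)\le N$, (7) gives $Q_{J,T}(X)\le Z^{4d+1}$. The total mass is at most $1+Z^{16d+3}\le Z^{20d}$. □

### 2.4 Distribution-free guarantee

For $\beta\in(0,1)$, put

$$\Delta=20d\log(NL/\sigma)+\log(1/\beta).$$

The following is our main result.

**Theorem 2.6** *Suppose that Assumptions 1–3 hold. Fix any Borel function $f:X\times\Xi\to[0,1]$, and let $k(x)=\sum_{i=1}^Nf(x,\xi_i)$. With probability at least $1-\beta$ over the sample and the weights, every KKT point and every local minimizer $x$ of $(P_N)$ satisfies*

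$$E[f(x,\xi)]\le\frac{k(x)+\sqrt{2k(x)\Delta}+2\Delta}{N-4d}.\tag{9}$$

*In particular, (9) bounds $p(x)$ when $k(x)$ is the number of sampled constraints that $x$ violates.*

*Proof* Put $m(x)=(N-4d)E[f(x,\xi)]$, and consider the set

$$B=\bigl\{x\in X:k(x)<m(x)-\sqrt{2m(x)\Delta}\bigr\}.$$

It depends on the sample but not on the weights.

Fix $(J,T)$ and condition on the samples in $J\cup T$. This fixes $Q_{J,T}$. For each $x$, the number $k(x)$ is at least a sum of $N-4d$ of the remaining terms. These terms are independent, lie in $[0,1]$ and have total mean $m(x)$. Chernoff's lower tail bound shows that $x\in B$ with conditional probability at most $e^{-\Delta}$. By Fubini's theorem,

$$E[Q_{J,T}(B)]\le e^{-\Delta}E[Q_{J,T}(X)].$$

The same argument applies to $\delta_{x^0}$. Theorem 2.5 therefore gives

$$\Pr\{\mathcal K\cap B\ne\emptyset\}\le(NL/\sigma)^{20d}e^{-\Delta}=\beta.$$

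Outside $B$ we have $m-\sqrt{2m\Delta}\le k$, which implies $m\le k+\sqrt{2k\Delta}+2\Delta$. Theorem 2.4 extends the conclusion to local minimizers. □

Theorem 2.6 yields a sample size that can be chosen in advance.

**Corollary 2.7** *Suppose that Assumptions 1 and 2 hold. Fix $\mu>0$ and $\alpha,\beta,\theta\in(0,1)$, take $\sigma=e^{-L}=\theta/8$, and suppose that $\alpha N\ge32\Delta/\theta^2$. Each of the following holds with probability at least $1-\beta$.*

- (i) *Every KKT point and local minimizer of $(P_N)$ satisfies $\tilde p(x,\mu)\le(1+\theta)\alpha$.*
- (ii) *If $(P_N)$ is formed with $c+\mu L$ in place of $c$, every KKT point and local minimizer satisfies $\Pr\{c(x,\xi)>0\}\le(1+\theta)\alpha$.*
- (iii) *The optimal value of $(P_N)$, formed with $c$, is at most $\inf\{h(x):x\in X,\ \tilde p(x,\mu)\le(1-\theta)\alpha\}$.*

*Proof* Here $\Delta\ge55d$, so Assumption 3 holds and $4d\le\theta N/400$. Take $f=\ell/(1-e^{-L})$. This function dominates $\psi(c,\mu)$ in case (i) and $\mathbf 1_{\{c>0\}}$ in case (ii). Every feasible point satisfies

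$$k(x)\le\alpha N(1-\theta/8)^{-2}\le\alpha N(1+\theta/3).$$

The right-hand side of (9) is then at most $\alpha(1+0.69\theta)/(1-\theta/400)\le(1+\theta)\alpha$.

For (iii), we may assume that the infimum is finite and attained at $\bar x$. The variables $u_i\ell(\bar x,\xi_i)$ lie in $[0,2]$, with mean at most $(1-\theta)\alpha$ and variance at most $2\alpha$. By Bernstein's inequality, $\bar x$ is infeasible with probability at most $e^{-\theta^2\alpha N/6}\le\beta$. □

Thus a sample size of order

$$\frac{d\log(2d/(\alpha\theta))+\log(1/\beta)}{\alpha\theta^2}$$

suffices, whatever the distribution and however small $\mu$ is. The argument also applies to convex sample average programs, where no cap is needed.

**Theorem 2.8** *Suppose that Assumption 1 holds, $0<\sigma\le1/4$ and $N\ge8d$. Let $g:\mathbb R^d\times\Xi\to\mathbb R$ be any Borel function convex in $x$, and let $\hat x$ minimize $h+\sum_iu_ig(\cdot,\xi_i)$ on $X$. For each Borel $f:X\times\Xi\to[0,1]$, with probability at least $1-\beta$ the point $\hat x$ satisfies (9) with $L=1$.*

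*Proof* Given the sample, Proposition 2.2 with $m_v=\delta_{x^X(v)}$ bounds the law of $\hat x$ by a sum of measures, each depending on at most $3d$ samples. Their total mass is at most $C_0(N+1)^{3d}(3N)^{3d}\le(N/\sigma)^{10d}$. The proof of Theorem 2.6 now applies. □

## 3 Results and discussion

We show that neither modification can be dropped. Fix $\alpha\in(0,1/4]$, $\eta\in(0,1)$ and any sample size $N$. By rescaling $c$, we may take $\mu=1$ and write $\psi(z)=\psi(z,1)$. Let $M\ge2N/\eta$ be an integer. Both examples satisfy Assumptions 1 and 2, with $c$ continuously differentiable in $x$.

*Example 3.1 (equal weights)* Let $\sigma=0$ and $L\in[1,\infty]$. We construct a problem with $d=2$ such that, for every sample, $(P_N)$ has a unique optimal solution $x$. It violates no sampled constraint, but $p(x)\ge1-\eta$.

Let $X$ be the unit disc, $h(x)=\|x-(2,0)\|^2$ and $b=\psi^{-1}(\alpha)<-1$. Let $\xi=(j,\omega)$ be uniform on $\{1,\dots,M\}\times[0,1]$. For numbers $a_j\in(1/4,1/2)$, put

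$$c^0(x,j)=b+(a_j-x_2)/2.$$

On $X$ we have $2b\le c^0<0$, so the cap is not reached.

For $s=(j_1,\dots,j_N)$, let $\theta_s\in(1/4,1/2)$ solve

$$\sum_i\psi\bigl(b+(a_{j_i}-\theta_s)/2\bigr)=\alpha N.$$

The sampled problem for $c^0$ has feasible set $X\cap\{x_2\ge\theta_s\}$ and unique solution $x_s=(\sqrt{1-\theta_s^2},\theta_s)$.

The number $\theta_s$ is strictly increasing in $a_j$ if $j$ occurs in $s$, and independent of $a_j$ otherwise. For almost every choice of $(a_j)$, therefore, the point $z=x_s$ determines the set $S(z)=\{j_1,\dots,j_N\}$. Fix such a choice.

For the finitely many points $z=x_s$, take $\varepsilon\in(0,1)$ so small that the sets $\{x\in X:\langle z,x\rangle>1-\varepsilon\}$ are disjoint. Define

$$c(x,(j,\omega))=c^0(x,j)+\frac{4|b|\omega}{\eta\varepsilon^2}\sum_{z:\,j\notin S(z)}\bigl(\langle z,x\rangle-1+\varepsilon\bigr)_+^2.$$

Then $c\ge c^0$, with equality at $x_s$ for every sampled index. Hence $x_s$ remains the unique solution and violates no sampled constraint. However, $c(x_s,(j,\omega))>0$ whenever $j\notin S(x_s)$ and $\omega>\eta/2$. It follows that

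$$p(x_s)\ge(1-N/M)(1-\eta/2)\ge1-\eta.$$

This problem also meets the regularity assumptions of [13]. First, $\Pr\{c(x,\xi)=0\}=0$ for all $x\in X$, so $p$ is continuous. Second, $\{p\le\alpha\}$ is the closure of $\{p<\alpha\}$. Indeed, $c((1-t)x,\xi)\le(1-t)c(x,\xi)-3t/4$ for $0<t<1$. If $p(x)>0$, then $c(x,\xi)$ has positive probability in every interval $(0,\tau)$, and so $p((1-t)x)<p(x)$.

*Example 3.2 (no cap)* Let $L=\infty$ and $\sigma\in[0,1/4]$. We construct a problem with $d=3$ such that, with probability at least $1-2e^{-\alpha N/18}$, problem $(P_N)$ is feasible and every optimal solution has $p(x)\ge1-\eta$.

Let $\xi=0$ with probability $\alpha/6$, and otherwise let $\xi$ be uniform on $\{1,\dots,M\}$. By Chernoff's bound, the number of zero samples lies in $[1,\alpha N/3]$ with the stated probability. We work on this event.

Let $U_0$ and $U_1$ be the total weights of the zero and nonzero samples, and put

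$$F(t)=\psi^{-1}\Bigl(\frac{\alpha N-U_0+U_0t}{U_1}\Bigr),\qquad0\le t\le1.$$

The argument of $\psi^{-1}$ lies in $[7\alpha/15,4/11]$. Hence there is $R\ge2$, depending only on $\alpha$ and $N$, with $|F|\le R$ and $2/R\le F'\le R$.

List the $N$-element subsets of $\{1,\dots,M\}$ as $S_1,\dots,S_n$. Choose $\gamma$ with $e^{\gamma/2}>4R^3$, and set

$$V_k=(k\gamma,R^{-2}e^{-k\gamma}),\qquad Y=\operatorname{conv}\{V_1,\dots,V_n\},\qquad Y_j=\operatorname{conv}\{V_k:j\in S_k\}.$$

Let $X=Y\times[-R-1,R]$, with points $x=(y,z,w)$, and define

$$h(x)=-w+\varepsilon\|x\|^2,\qquad c(x,0)=y,\qquad c(x,j)=w+z+\Lambda\operatorname{dist}((y,z),Y_j)^2.$$

Here $0<\varepsilon\max_X\|x\|^2<R^{-2}e^{-n\gamma}$, and $\Lambda>0$ is chosen below.

Since $e^{-y}/2\le1-\psi(y)\le e^{-y}$, every feasible point satisfies

$$w+z\le F(1-\psi(y))\le F(0)+Re^{-y}.$$

Some $S_k$ contains all nonzero samples. The point over $V_k$ with $w=F(1-\psi(y))-z$ is feasible and has $w\ge F(0)+R^{-2}e^{-n\gamma}$. Every optimal solution therefore has $w\ge F(0)$, and hence $z\le Re^{-y}$. Its first two coordinates lie in one of the compact sets

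$$A_k=\{(y,z)\in Y:z\le Re^{-y},\ |y/\gamma-k|\le1/2\}.$$

We claim that $A_k$ does not meet $\operatorname{conv}\{V_l:l\ne k\}$. Let $(y,z)=\sum_{l\ne k}\tau_lV_l$ be a convex combination with $|y/\gamma-k|\le1/2$. Then

$$\frac12\le\sum_{l<k}\tau_l(k+1-l)\le2\sum_{l<k}\tau_le^{(k-1-l)\gamma}\le2R^2e^{(k-1)\gamma}z.$$

Thus $z\ge e^{\gamma/2}e^{-y}/(4R^2)>Re^{-y}$, which proves the claim.

By compactness, we can choose $\Lambda$, independently of the sample, so that $c(x,j)>0$ whenever $x\in X$, $(y,z)\in A_k$ and $j\notin S_k$. Also $c(x,0)>0$ on $X$. Every optimal solution consequently has $p(x)\ge1-N/M\ge1-\eta$.

Together with Theorem 2.6, the examples give an exact characterization.

**Theorem 3.3** *Fix $d\ge3$, $\alpha\in(0,1/4]$, $\mu>0$, $\sigma\in[0,1/4]$ and $L\in[1,\infty]$. Let $\hat p_N(x)$ be the fraction of sampled constraints violated by $x$. The following are equivalent.*

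- (i) *For every $\varepsilon>0$, the probability that some optimal solution of $(P_N)$ has $p(x)>\hat p_N(x)+\varepsilon$ tends to zero as $N\to\infty$, uniformly over all problems satisfying Assumptions 1 and 2.*
- (ii) *$\sigma>0$ and $L<\infty$.*

*Proof* Theorem 2.6 shows that (ii) implies (i). Conversely, $\ell>1/2$ at every violated sample, so every feasible point has $\hat p_N\le2\alpha/(1-\sigma)\le2/3$. If (ii) fails, use Example 3.1 or 3.2 with $\eta=1/10$, adding variables fixed at zero and their squares to $h$. Then (i) fails for $\varepsilon=1/5$. □

The positive result extends to other smoothing functions, since Theorems 2.4–2.6 use only that $g$ is finite, nonnegative and convex. Let $\phi$ be the distribution function of a log-concave density. Then $-\log(1-\phi)$ is convex and nondecreasing, and it can be continued affinely above the level $L$. The theorems therefore hold for $\ell=\min\{\phi(c/\mu),1-e^{-L}\}$. A capped ramp is a multiple of a ramp, so for the approximation of [11] random weights alone suffice.

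For the ordinary sigmoid, an upper bound $c\le\bar c$ on $X\times\Xi$, with $\bar c\ge0$, can replace the cap. Taking $L=1+\bar c/\mu$ leaves the problem unchanged.

Because $f$ is arbitrary, Theorem 2.6 also covers inexact solutions. Let $f(x,\xi)$ indicate that $c(\cdot,\xi)$ is positive somewhere within a fixed distance $\delta$ of $x$. Then (9) bounds the violation probability of every point within distance $\delta$ of a KKT point.

## 4 Conclusions

The sampled sigmoid approximation does not inherit the distribution-free guarantee of the scenario approach. With equal weights its solution can encode the sample, and without a cap the tail of the sigmoid can draw the solution to points that are safe only on the sample. For convex random constraints and a strictly convex objective, capping and random weighting together restore the guarantee for all KKT points and local minimizers, independently of the smoothing parameter.

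The guarantee concerns feasibility, and a KKT point may still have a poor objective value. The constant $20$ has not been optimized, and we have not determined whether the factor $\log N$ is necessary.
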